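# The Horizon Needed for Safe Guaranteed Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot that knows its environment can plan every safe mission that leaves a base and returns within time $T$. How long a horizon does it need to discover these missions safely, if the constraints must be learned from local measurements? The existing guarantee explores with the horizon $T$ itself, under a geometric assumption that has been verified only for unbounded inputs. We determine the least sufficient horizon for non-linear systems by a max–min formula, with a lower bound that holds for every algorithm. For vehicles with bounded acceleration, the worst case is exactly $\sqrt2\,T$ for ellipsoidal acceleration sets, $\pi T/2$ for symmetric ones, and $\sqrt3\,T$ for general convex ones. For a unit-speed vehicle in a current $W$, no extra horizon is needed if and only if $W/(1-|W|^2)$ is a gradient field. Finally, we show that re-planning halves the three constants, which brings all of them below one.

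## I. Introduction

*Motivation:* Prajapat et al. [1] study safe exploration of the *reachable returnable set*: the locations visited by safe trajectories that start and end in a terminal set and last at most $T$. The horizon plays two roles there. It defines the missions to be certified, and it limits the excursions that the robot makes while learning. For a battery-powered robot with fixed charging docks, both are physical quantities.

They need not be equal. A robot with a map can pass through a corridor at full speed, whereas an explorer may have to stop inside it and turn back. We ask how much longer the explorer's horizon has to be.

*Related work:* The closest result is [1, Theorem 2], which certifies the reachable returnable set with the same horizon. It assumes that reachable returnable sets are regular and that their boundaries satisfy an inclusion [1, Assumptions 4 and 5]. The sufficient condition given for this inclusion requires unconstrained inputs.

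Other guarantees adapt the benchmark to the exploration process. They use the closure of an expansion operator [2], [3], an implicitly defined explorable set [4], or an equilibrium between model and feasible region [5]. The follow-up [6] to [1] compares with the safe policies that are path-connected to known ones, and lengthens the horizon only to allow for motion inside the terminal set. To our knowledge, no earlier work determines the horizon needed to match a fully informed robot.

In piecemeal and fuel-constrained graph exploration [7], [8], the robot must also return to its base, but it can reverse at no cost. We use the classical retiming of a fixed path [9] and the squared path speed as a variable [10]. It is elementary that a stop in the middle of a straight move multiplies its duration by $\sqrt2$; see, e.g., [11]. Our bounds cover all curved paths. Bump functions are a standard tool for kernel lower bounds [12], and the travel-time metric in a current is described in [13].

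*Contributions:* We give a formula for the least sufficient horizon and show that the sampling rule of [1] attains it with an unchanged sample bound. Assumptions 4 and 5 of [1] are not needed.

> *With bounded acceleration, exploring with the mission horizon is impossible in general, but a universal constant multiple of it always suffices.*

Each entry below is the exact supremum of the required horizon over its class.

| Acceleration set | Excursions of bounded duration | With re-planning |
|---|---|---|
| Centered ellipsoid | $\sqrt2\,T$ | $T/\sqrt2$ |
| Symmetric convex | $\pi T/2$ | $\pi T/4$ |
| Convex | $\sqrt3\,T$ | $\sqrt3\,T/2$ |

The car model of [1] attains the first row with a single dock. We also characterize the currents in which a vehicle without inertia needs no extra horizon.

*Notation:* $|\cdot|$ is the Euclidean norm and $\overline S$ is the closure of $S$. All sets of outputs lie in a closed ball $\Omega\subset\mathbb R^d$. For $K\subseteq\Omega$ we write $K^\delta=\{y\in\Omega:\operatorname{dist}(y,K)\le\delta\}$.

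## II. Problem Statement

Consider a known system
$$\dot x=f(x,a),\qquad y=h(x),\qquad x\in\mathcal X,\quad a\in\mathcal A, \tag{1}$$
where $f$ is locally Lipschitz, $h$ is continuous, $\mathcal X$ is closed and $h(\mathcal X)\subseteq\Omega$. Inputs are measurable, and a *trajectory* always satisfies the constraints in (1). An unknown function $q:\Omega\to\mathbb R$ defines the sets $\mathcal S^q=\{q\ge0\}$ and $\mathcal S^{q,\epsilon}=\{q\ge\epsilon\}$. Safety means $y(t)\in\mathcal S^q$ at all times. A measurement returns $q$ at the current output plus conditionally $\varsigma$-sub-Gaussian noise. In [1], $h$ is the identity in the theory and the position in the experiments.

**Assumption 1 (Terminal set).** The initial state lies in a fixed compact set $\mathbb X$ of steady states. A compact set $D\supseteq h(\mathbb X)$ is known to be safe. Any two states of $\mathbb X$ are joined by a *transfer*, that is, a trajectory of duration at most $T_c$ with output in $D$.

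A *sortie* is a trajectory that starts and ends in $\mathbb X$. Its *trace* is the set of its outputs. A sortie can be prolonged at either end by resting. The reachable returnable set $\mathcal R_T(S)$ is the union of all traces contained in $S$ of sorties of duration at most $T$.

An *explorer with horizon $H$* is any causal, possibly randomized, algorithm that alternates transfers with sorties of duration at most $H$ and takes measurements during the sorties. As in [1, Algorithm 1], transfers do not count towards the horizon.

**Objective 1 (Exploration for mission horizon $T$).** The explorer remains safe, stops after finitely many measurements, and returns a set $\hat S$ with
$$\mathcal R_T(\mathcal S^{q,\epsilon})\subseteq\hat S\subseteq\mathcal S^q. \tag{2}$$

Under (2), every $\epsilon$-safe sortie of duration at most $T$ stays in $\hat S$. Hence $\mathcal R_T(\mathcal S^{q,\epsilon})\subseteq\mathcal R_T(\hat S)\subseteq\mathcal R_T(\mathcal S^q)$, as required in [1, Objective 1].

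We call $H$ *sufficient* if, for all $B,\epsilon,p>0$, some explorer with horizon $H$ achieves Objective 1 with probability at least $1-p$ for every $q$ that satisfies $D\subseteq\mathcal S^q$ and Assumption 2 below. The *exploration horizon* $H^\star(T)$ is the infimum of the sufficient horizons.

*Solution approach:* Section IV reduces $H^\star(T)$ to a problem about trajectories. Sections V and VI analyze that problem for vehicles with inertia and in currents. Section VII treats re-planning.

## III. Background on Gaussian Processes

Let $\mu_n$ and $\sigma_n$ be the posterior mean and standard deviation after $n$ measurements, for a zero-mean Gaussian process with kernel $k$ and noise variance $\varsigma^2$. Let $\gamma_n$ be the maximum information gain on $\Omega$ [15]. Define
$$\sqrt{\beta_n}=B+\sqrt{2\gamma_n+2\ln(1/p)},\qquad l_n=\mu_n-\sqrt{\beta_n}\,\sigma_n,\qquad u_n=\mu_n+\sqrt{\beta_n}\,\sigma_n .$$

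**Assumption 2 (Regularity).** The kernel is continuous, $k(y,y)\le1$ and $\beta_n\gamma_n=o(n)$. The function $q$ lies in the reproducing kernel Hilbert space $\mathcal H_k$, with $\|q\|_k\le B$.

**Lemma 1** ([14, Theorem 3.11]; [1, proof of Theorem 1]). *Under Assumption 2, with probability at least $1-p$, we have $l_n\le q\le u_n$ on $\Omega$ for all $n\ge0$. If each new measurement is taken where the current width $u_n-l_n$ is at least $\epsilon$, then at most $n^\star$ measurements are taken. Here $n^\star$ is the largest integer $n$ with $n\epsilon^2\le8\beta_n\gamma_n/\ln(1+\varsigma^{-2})$.*

## IV. Exploration Horizon – Theoretical Analysis

### A. A sufficient horizon

An unfinished exploration consists of a certified set and a mission that leaves it.

**Definition 1 (Cut).** A *$T$-cut* is a pair $(K,\Gamma)$, where $K\supseteq D$ is compact and $\Gamma\not\subseteq K$ is the trace of a sortie of duration at most $T$. Its *missing part* is $M=\overline{\Gamma\setminus K}$. A *probe* is a sortie whose trace lies in $K$ and meets $M$. We write $\Theta(K,\Gamma)\in[0,\infty]$ for the infimum of the durations of probes.

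*Sampling strategy:* We run the rule of [1] with horizon $H$ and the pessimistic set $\mathcal S^p_n=D\cup\{l_n\ge0\}$.

**Algorithm 1.** For $n=0,1,\dots$:

1. Find $y\in\mathcal R_H(\mathcal S^p_n)$ with $u_n(y)-l_n(y)\ge\epsilon$.
2. If there is none, stop and return $\hat S=\mathcal S_n^p$.
3. Otherwise, transfer to the start of a corresponding sortie, execute it, and measure at $y$.

**Theorem 1 (Sufficiency).** *Let Assumptions 1 and 2 hold, and suppose that every $T$-cut has a probe of duration at most $H$. Then Algorithm 1 achieves Objective 1 with probability at least $1-p$. It uses at most $n^\star$ measurements and time at most $n^\star(H+T_c)$.*

*Proof.* Lemma 1 gives the bounds on measurements and time. On its confidence event, $\mathcal S_n^p\subseteq\mathcal S^q$ for every $n$. This proves safety and the second inclusion in (2).

Let $K=\mathcal S^p_n$ at termination. Suppose that a sortie of duration at most $T$ has trace $\Gamma\subseteq\mathcal S^{q,\epsilon}$ with $\Gamma\not\subseteq K$. Then $(K,\Gamma)$ is a $T$-cut, so there is a point $y\in M\cap\mathcal R_H(K)$. The stopping rule and $M\subseteq\Gamma$ give
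$$l_n(y)>u_n(y)-\epsilon\ge q(y)-\epsilon\ge0 .$$
Since $l_n$ is continuous, $K$ contains a neighborhood of $y$ in $\Omega$. This contradicts $y\in\overline{\Gamma\setminus K}$. ∎

The last step adapts the boundary argument of [1, Theorem 2]. We next show that no algorithm can work with a weaker hypothesis.

### B. A matching lower bound

The following assumption is used only for lower bounds and for attainment.

**Assumption 3.**
(a) $\mathcal H_k$ contains the restriction to $\Omega$ of every smooth function.
(b) For every $H$, each sequence of sorties on $[0,H]$ has a subsequence that converges uniformly to a sortie.

Matérn kernels satisfy (a), since their spaces are Sobolev spaces. The squared exponential kernel is treated in Appendix C.

In our examples, (b) follows from Filippov's theorem [16]: if $\mathcal A$ is compact and every $f(x,\mathcal A)$ is convex, then a uniformly bounded sequence of trajectories on a compact interval has a subsequence that converges uniformly to a trajectory.

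**Theorem 2 (Necessity).** *Let Assumptions 1 and 3 hold, and let $H<\Theta(K,\Gamma)$ for some $T$-cut. For every $B>0$ and all small $\epsilon>0$, there are functions $q_0,q_1$, positive on $D$ and of norm at most $B$, such that no explorer with horizon $H$ achieves Objective 1 with probability greater than $1/2$ for both. This holds even without noise.*

*Proof.* There is a $\delta>0$ such that
$$\text{no sortie of duration at most }H\text{ with trace in }K^\delta\text{ meets }M^\delta. \tag{3}$$
Otherwise, letting $\delta\to0$ and using Assumption 3(b) would give a probe of duration at most $H$. Decrease $\delta$ so that also $\Gamma\not\subseteq K^\delta$.

Choose smooth functions $\psi_1\ge-1$ and $\psi_2\ge0$ with
$$\psi_1=2\text{ on }K,\quad \psi_1=-1\text{ off }K^\delta,\qquad \psi_2=3\text{ on }M,\quad\psi_2=0\text{ off }M^\delta .$$
Set $q_1=\epsilon\psi_1$ and $q_0=\epsilon(\psi_1+\psi_2)$. Both have norm at most $B$ for small $\epsilon$. We have $\mathcal S^{q_1}\subseteq K^\delta$ and $\Gamma\subseteq K\cup M\subseteq\mathcal S^{q_0,\epsilon}$.

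Run the explorer on both functions with the same noise sequence and internal randomness. Suppose that it succeeds on $q_1$. Its sorties then stay in $K^\delta$, so by (3) it never measures in $M^\delta$. The two runs therefore coincide and return the same set $\hat S\subseteq K^\delta$. This set does not contain $\Gamma$, so the run on $q_0$ fails. The two success events are thus disjoint. ∎

**Corollary 1 (Exploration horizon).** *Under Assumptions 1–3,*
$$H^\star(T)=\sup_{T\text{-cuts }(K,\Gamma)}\Theta(K,\Gamma). \tag{4}$$
*If this value is finite, Algorithm 1 succeeds with $H=H^\star(T)$.*

*Proof.* By Assumption 3(b), every finite $\Theta(K,\Gamma)$ is attained. Apply Theorems 1 and 2. ∎

In particular, the exploration horizon depends neither on the noise level nor on the choice of kernel within these assumptions.

## V. Exploration Horizon with Bounded Acceleration

We now consider vehicles of the form
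$$\dot z=G(z,b)\,v,\qquad\dot v=a,\qquad y=h(z), \tag{5}$$
with configuration $z\in\mathcal Z$, velocity $v\in\mathcal V$, acceleration $a\in\mathcal A$ and an optional steering input $b\in\mathcal B$. The set $\mathcal A$ is compact and convex with $0$ in its interior. The set $\mathcal V$ is convex and symmetric about $0$, and may be the whole space. States in $\mathbb X$ have $v=0$. This class includes point masses and both vehicles simulated in [1]. Define
$$\kappa=\begin{cases}\sqrt2&\text{if }\mathcal A\text{ is an ellipsoid centered at }0,\\ \pi/2&\text{for any other }\mathcal A=-\mathcal A,\\ \sqrt3&\text{otherwise.}\end{cases}$$

### A. Stopping on a given path

Two operations preserve the path of a trajectory. Its *reversal* $(z,-v,a,b)(T-t)$ is again a trajectory. Its *retiming* by a function $\phi$ with $0\le\dot\phi\le1$ and Lipschitz $\dot\phi$ is
$$\tilde z=z(\phi),\qquad\tilde b=b(\phi),\qquad\tilde v=\dot\phi\,v(\phi),\qquad\tilde a=\dot\phi^2a(\phi)+\ddot\phi\,v(\phi). \tag{6}$$
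This is a trajectory whenever $\tilde a\in\mathcal A$ almost everywhere.

**Lemma 2 (Stopping).** *Let $(z,v)$ be a sortie of duration $T$, and let $0\le s\le T/2$. There is a trajectory from $(z(0),0)$ to $(z(s),0)$ with configuration in $z([0,s])$ and duration at most $\kappa T/2$. If $\mathcal V\subseteq t_b\mathcal A$ for some $t_b>0$, there is also one of duration at most $T/2+t_b\ln2$.*

*Proof.* Assume $s>0$. Since $v(0)=0$, it suffices to find an admissible retiming on some interval $[0,\tau]$ with $\phi(0)=0$, $\phi(\tau)=s$ and $\dot\phi(\tau)=0$. If
$$\ddot\phi=-\frac{1-\dot\phi^2}{g(\phi)} \tag{7}$$
for a positive function $g$, then $\tilde a$ is a convex combination of $a(\phi)$ and $-v(\phi)/g(\phi)$. So we only need $-v(r)/g(r)\in\mathcal A$ for $0<r<s$.

*1. Convex sets.* Take $g(r)=T-r$. Since $v(T)=0$, the vector $-v(r)/(T-r)$ is the average of $a$ over $[r,T]$, and it lies in $\mathcal A$. A solution of (7) with the required boundary values is
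$$\phi(t)=T-\sqrt{(T-s)^2+(\tau-t)^2},\qquad\tau=\sqrt{T^2-(T-s)^2}\le\tfrac{\sqrt3}2T .$$

*2. Symmetric sets.* Take $g(r)=r$. The vector $v(r)/r$ is the average of $a$ over $[0,r]$, so its negative lies in $\mathcal A$. The solution is $\phi(t)=s\sin(t/s)$, with $\tau=\pi s/2\le\pi T/4$.

*3. Speed limits.* Take $g=t_b$. The solution is $\phi(t)=s-t_b\ln\cosh((\tau-t)/t_b)$, with $\tau=t_b\operatorname{arcosh}(e^{s/t_b})\le s+t_b\ln2$.

*4. Ellipsoids.* Here we use a retiming that depends on the trajectory. Appendix A constructs one with $\tau\le\sqrt2\,s$. ∎

**Theorem 3 (Universal horizons).** *Let Assumptions 1 and 2 hold for a vehicle (5). Algorithm 1 with $H=\kappa T$ achieves Objective 1 with probability at least $1-p$ within $n^\star$ measurements. If $\mathcal V\subseteq t_b\mathcal A$, the same holds with $H=T+2t_b\ln2$.*

*Proof.* Take a $T$-cut and a sortie on $[0,T]$ with trace $\Gamma$. Let $s=\inf\{t:y(t)\notin K\}$. After reversing the sortie if necessary, $s\le T/2$. Since $K$ is closed and contains $y(0)$, we have $y([0,s])\subseteq K$ and $y(s)\in M$. The trajectory of Lemma 2, followed by its reversal, is a probe of duration at most $H$. Apply Theorem 1. ∎

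Thus a speed limit also bounds the extra horizon additively, in terms of the braking time $t_b$.

### B. Sharpness of the constants

In the lower bounds of this section, Assumption 3(a) holds, there is no speed limit, and the only state constraint is $y\in\Omega$. The ball $\Omega$ is large enough to contain the construction.

A cut has *depth at least $\tau$* if every trajectory with output in $K$ that meets $M$ at an interior time $t$ of its domain stays outside $\mathbb X$ during $[t,t+\tau)$. Applying this to a probe and to its reversal gives $\Theta(K,\Gamma)\ge2\tau$.

**Theorem 4 (Sharpness).** *Consider the point mass $\ddot y\in\mathcal A\subset\mathbb R^d$ with $d\ge2$, and let $T>0$. In each case below, there are a two-point terminal set and a set $D$ satisfying Assumption 1 for which $H^\star(T)\ge cT$:*

1. *$c=\sqrt2$ for every $\mathcal A$;*
2. *$c=\frac\pi2(1-2/N)$ for $\mathcal A=[-1,1]^{2N}$, $N\ge3$;*
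3. *$c=\sqrt{3-1/N}$ for $\mathcal A=[-1,N]^2$, $N\ge1$.*

*More precisely, for every $\tau<cT/2$ there is a $T$-cut of depth at least $\tau$.*

*Proof.* In each case we specify a rest-to-rest motion $y$ on $[0,T]$ with piecewise constant acceleration and $v_1>0$ on $(0,T)$. Its end states form $\mathbb X$. Its trace $\Gamma$ is a graph over the first coordinate and is straight near both ends. By the scaling $y\mapsto\lambda^2y(\cdot/\lambda)$, one value of $T$ suffices.

Let $D$ consist of three segments: from $y(0)$ in direction $e_2$ to a height above $\Gamma$, across at that height, and down to $y(T)$. Transfers follow $D$ and stop at its corners. Obtain $K$ by deleting a short open arc from the interior of $\Gamma$ in $D\cup\Gamma$. Then $K$ is a simple arc, and $K\cap M$ consists of its two endpoints.

A $C^1$ curve in $K$ has zero velocity whenever it passes through an endpoint of $K$ or through one of the corners $y(0)$ and $y(T)$. To bound the depth, it therefore suffices to bound the rest-to-rest times along the two remaining pieces of $\Gamma$.

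We use the following fact. A scalar rest-to-rest motion with acceleration in $[-\alpha_-,\alpha_+]$ needs time at least $C\sqrt\ell$ for a displacement of size $\ell$, where $C^2=2/\alpha_-+2/\alpha_+$. Equality holds for the bang-bang input.

*Case 1.* Take the bang-bang motion of duration $T$ along the line $\mathbb Re_1$, and shrink the deleted arc to the midpoint of the segment. Both rest-to-rest times tend to $T/\sqrt2$.

*Case 2.* The motion is given in Appendix B.

*Case 3.* Let $T=1$ and
$$v_1(t)=\min\{Nt,1-t\},\qquad v_2(t)=-v_1(1-t).$$
Both accelerations take values in $\{-1,N\}$. The first coordinate is bang-bang with displacement $\ell=N/(2N+2)$, so $C\sqrt\ell=1$. By time $1/2$ it has moved $\ell-1/8$. Shrink the deleted arc to $y(1/2)$. The first coordinate alone gives a lower bound for the first piece that tends to
$$C\sqrt{\ell-1/8}=\tfrac12\sqrt{3-1/N}.$$
Reversal exchanges $v_1$ and $v_2$, so the same bound holds for the second piece.

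Theorem 2 now gives the bounds on $H^\star(T)$. ∎

Letting $N\to\infty$ shows that none of the three values of $\kappa$ can be reduced. The value $\sqrt3$ is already approached in the plane.

### C. The unicycle and the car

Both vehicles in [1] have a position $y\in\mathbb R^2$, a heading $\theta$, which we take modulo $2\pi$, and a speed $v$. They satisfy
$$\dot y=v\big(\cos(\theta+\beta),\sin(\theta+\beta)\big),$$
and we impose $|\dot v|\le\bar\alpha$. For the unicycle, $\beta=0$ and $|\ddot\theta|\le\bar\psi$. For the car, the slip angle is a steering input with $|\beta|\le\bar\beta<\pi/2$, and $\dot\theta=v\sin\beta/l_r$. Put $R_0=\bar\alpha/\bar\psi$ for the unicycle and $R_0=l_r/\sin\bar\beta$ for the car.

**Corollary 2.** *Let $\mathbb X=\{x_s\}$, $D=\{h(x_s)\}$ and $\bar\alpha T^2\ge8\pi R_0$. Then*
$$H^\star(T)=\sqrt2\,T\ \text{ for the car},\qquad\sqrt2\,T\le H^\star(T)\le\tfrac\pi2T\ \text{ for the unicycle}.$$

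*Proof.* The acceleration sets are a symmetric interval and a symmetric box, so Theorem 3 gives the upper bounds.

For the lower bounds, drive once around a circle of length $\bar\alpha T^2/4$ with bang-bang speed. Its radius is at least $R_0$, so this is a sortie of duration $T$. Let $\Gamma$ be the circle, and obtain $K$ by deleting a short open arc opposite the dock.

To ensure Assumption 3(b) for the car, let $(\cos\beta,\sin\beta)$ range over its convex hull. This only strengthens the explorer. The proof of Theorem 2 asks it to certify only $\Gamma$, which is a trace of the original car.

In both models, $|\dot y|\le|v|$. Near a time with $v\ne0$, the component of $y$ along the heading at that time is strictly monotone, so $y$ is locally injective. A locally injective curve in the arc $K$ cannot pass through an endpoint of $K$. Hence $v=0$ at any interior time at which a trajectory in $K$ meets $M$.

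The way back has length at least $\ell$, where $\ell\to\bar\alpha T^2/8$ as the deleted arc shrinks. It therefore takes time at least $2\sqrt{\ell/\bar\alpha}\to T/\sqrt2$. This bounds the depth, and Theorem 2 applies. ∎

So the same-horizon guarantee of [1] cannot be extended to these models with bounded inputs, whatever algorithm is used.

**Remark 1.** The lower bounds concern a fixed terminal set. If the terminal set grows with the certified region, as [1] also permits, travel is shifted into the transfers, and the horizon no longer measures endurance.

## VI. Exploration Horizon in a Current

Extra horizon can also be necessary without inertia. Consider
$$\dot y=W(y)+a,\qquad y\in\Omega,\quad a\in\mathcal A,\quad d\ge2,\qquad\mathbb X=D=\{o\}, \tag{8}$$
where $W$ is Lipschitz, $\mathcal A$ is compact and convex, and $-W(y)$ lies in the interior of $\mathcal A$ for all $y\in\Omega$. The least time needed to traverse a Lipschitz curve $\zeta$ is
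$$L(\zeta)=\int F(\zeta,\dot\zeta),\qquad F(y,\xi)=\min\{r\ge0:\xi\in r(W(y)+\mathcal A)\}.$$
Let $\bar L(\zeta)$ be the corresponding time for the opposite direction.

**Theorem 5.** *Let Assumptions 2 and 3(a) hold for (8). Then $H^\star(T)\le T$ for all $T$ if and only if $L(\zeta)=\bar L(\zeta)$ for every closed Lipschitz curve $\zeta$ in $\Omega$. If $\mathcal A$ is the unit ball, this holds if and only if $W/(1-|W|^2)$ is a gradient field.*

*Proof.* Suppose that $L=\bar L$ on closed curves. Take a $T$-cut and its sortie $\zeta$. Travelling out and back along the part of $\zeta$ before its first exit from $K$ gives a probe. So does the part after its last return to $K$. The two least durations add up to at most $L(\zeta)+\bar L(\zeta)\le2T$. One of them is therefore at most $T$, and Theorem 1 applies.

Conversely, suppose that $H^\star(T)\le T$ for all $T$. Let $\zeta$ be a non-degenerate triangle with a vertex at $o$, and put $T=L(\zeta)$. Delete a short arc around the point that bisects $L+\bar L$. Any probe traverses one of the two remaining pieces in both directions. Shrinking the arc, Theorem 2 gives
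$$L(\zeta)\ge H^\star(T)\ge\tfrac12\big(L(\zeta)+\bar L(\zeta)\big).$$
The same argument for the opposite orientation yields $L(\zeta)=\bar L(\zeta)$.

The quantity $L-\bar L$ is additive along curves and changes sign under reversal. Joining the vertices of a closed polygon to $o$ therefore shows that it vanishes on all closed polygons. Piecewise linear interpolants of a Lipschitz curve converge to it in $W^{1,1}$, so it vanishes on all closed Lipschitz curves.

For the unit ball, solving $|\xi-FW|=F$ gives (cf. [13])
$$F(y,\xi)-F(y,-\xi)=-\frac{2\langle W(y),\xi\rangle}{1-|W(y)|^2}.$$
A continuous field has zero circulation around every closed curve exactly when it is a gradient. ∎

A uniform current thus needs no extra horizon, however close it is to the vehicle's top speed. An arbitrarily weak shear flow does need extra horizon for some $T$.

## VII. Exploration Horizon with Re-planning

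A receding horizon controller only needs to keep a return plan available. We call a sortie of any duration *$H$-recoverable in $S$* if its trace lies in $S$ and, from each of its states, $\mathbb X$ can be reached within time $H$ with output in $S$.

Define $H^\star_{\rm re}(T)$ in the same way as $H^\star(T)$, with one change. Sorties may have any duration, but success also requires each of them to be $H$-recoverable in $\mathcal S^q$.

**Theorem 6 (Re-planning).** *Under Assumptions 1 and 2, every vehicle (5) satisfies*
$$H^\star_{\rm re}(T)\le\kappa T/2<T,$$
*and $n^\star$ measurements suffice for every $H>\kappa T/2$. In the instances of Theorem 4, $H_{\rm re}^\star(T)\ge cT/2$. For the car of Corollary 2, $H^\star_{\rm re}(T)=T/\sqrt2$.*

*Proof. Upper bound.* Fix $H>\kappa T/2$. In Algorithm 1, replace $\mathcal R_H(\mathcal S^p_n)$ by the union of the traces of the sorties that are $H$-recoverable in $\mathcal S_n^p$. The proof of Theorem 1 applies once every $T$-cut has a probe that is $H$-recoverable in $K$.

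Choose $s\le T/2$ as in the proof of Theorem 3. Since $0$ is interior to $\mathcal A$, (6) shows that there is $\eta_0\in(0,1]$ such that all retimings with $0\le\dot\phi\le\eta_0$ and $|\ddot\phi|\le\eta_0$ are admissible. Move from $\phi=0$ to $\phi=s$ by such a retiming, with $\dot\phi\le\eta$ throughout and $\dot\phi=0$ at both ends. Then return by the reversal of the trajectory in Lemma 2.

From any outbound state, braking with $\ddot\phi=-\eta_0$ stops the vehicle within time $\eta/\eta_0$ at some $\phi=s'\le s$. The reversed trajectory of Lemma 2 for $s'$ then reaches $\mathbb X$ within time $\kappa T/2$. Inbound states reach $\mathbb X$ within time $\kappa T/2$ by continuing. For small $\eta$, this probe is $H$-recoverable in $K$.

*Lower bounds.* Take a cut from Theorem 4 or Corollary 2 with depth at least $\tau>H$. We claim that, for some $\delta>0$, no sortie that is $H$-recoverable in $K^\delta$ meets $M^\delta$.

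Otherwise, take such a sortie for each $\delta=1/j$, and shift the meeting time to $0$. Keep the part on $[-1,0]$ and append the recovery on $[0,H]$, prolonging by rest where needed. These trajectories end in $\mathbb X$ and have bounded acceleration, so they are uniformly bounded. Filippov's theorem gives a limit with output in $K$ that meets $M$ at time $0$ and lies in $\mathbb X$ at time $H$. This contradicts the depth.

The claim replaces (3), and the rest of the proof of Theorem 2 is unchanged. ∎

**Remark 2.** In [1], re-planning serves to save time. Theorem 6 shows that it can also enlarge the set that is certifiable with a given horizon. The lower bounds apply to SageMPC [1, Algorithm 3] with a fixed terminal set. The upper bound concerns the variant above, which also renews its return plan at uninformative locations.

## VIII. Conclusion

The horizon needed for safe exploration is the worst-case duration of the shortest sortie that touches the uncertified part of a mission. For vehicles with inertia, this gives the sharp factors $\sqrt2$, $\pi/2$ and $\sqrt3$, and re-planning halves them. These factors are worst cases over classes of vehicles. Evaluating (4) for a particular vehicle can be harder, and for the unicycle we leave a gap between $\sqrt2$ and $\pi/2$.

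## References

[1] M. Prajapat, J. Köhler, M. Turchetta, A. Krause, and M. N. Zeilinger, "Safe guaranteed exploration for non-linear systems," *IEEE Trans. Autom. Control*, 2025. arXiv:2402.06562.

[2] Y. Sui, A. Gotovos, J. Burdick, and A. Krause, "Safe exploration for optimization with Gaussian processes," *ICML*, 2015.

[3] M. Turchetta, F. Berkenkamp, and A. Krause, "Safe exploration in finite Markov decision processes with Gaussian processes," *NeurIPS*, 2016.

[4] D. Fridovich-Keil, J. F. Fisac, and C. J. Tomlin, "Safely probabilistically complete real-time planning and exploration in unknown environments," arXiv:1811.07834, 2018.

[5] Y. Yang, Z. Zheng, and S. E. Li, "On the equilibrium between feasible zone and uncertain model in safe exploration," arXiv:2602.00636, 2026.

[6] M. Prajapat, J. Köhler, M. N. Zeilinger, and A. Krause, "Safe and near-optimal control with online dynamics learning," arXiv:2509.16650, 2025.

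[7] B. Awerbuch, M. Betke, R. L. Rivest, and M. Singh, "Piecemeal graph exploration by a mobile robot," *Inf. Comput.*, vol. 152, 1999.

[8] C. A. Duncan, S. G. Kobourov, and V. S. A. Kumar, "Optimal constrained graph exploration," *ACM Trans. Algorithms*, vol. 2, 2006.

[9] J. E. Bobrow, S. Dubowsky, and J. S. Gibson, "Time-optimal control of robotic manipulators along specified paths," *Int. J. Robot. Res.*, vol. 4, 1985.

[10] D. Verscheure, B. Demeulenaere, J. Swevers, J. De Schutter, and M. Diehl, "Time-optimal path tracking for robots: A convex optimization approach," *IEEE Trans. Autom. Control*, vol. 54, 2009.

[11] U. Ruiz, "Rest-to-rest time-optimal trajectories for differential drive vehicles with bounded wheel accelerations: finite switching, switch patterns and a numerical synthesis," arXiv:2612.00726, 2026.

[12] J. Scarlett, I. Bogunovic, and V. Cevher, "Lower bounds on regret for noisy Gaussian process bandit optimization," *COLT*, 2017.

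[13] D. Bao, C. Robles, and Z. Shen, "Zermelo navigation on Riemannian manifolds," *J. Differential Geom.*, vol. 66, 2004.

[14] Y. Abbasi-Yadkori, *Online Learning for Linearly Parametrized Control Problems*, Ph.D. thesis, University of Alberta, 2013.

[15] N. Srinivas, A. Krause, S. M. Kakade, and M. W. Seeger, "Information-theoretic regret bounds for Gaussian process optimization in the bandit setting," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[16] A. F. Filippov, "On certain questions in the theory of optimal control," *J. SIAM Control*, vol. 1, 1962.

[17] I. Steinwart, D. Hush, and C. Scovel, "An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

## Appendix

### A. Ellipsoids: Case 4 of Lemma 2

After a linear change of the velocity coordinates, $\mathcal A$ is the unit ball. Let $V=|v|$, so that $V(r)\le r$. If $V(s)=0$, no retiming is needed. Otherwise, let $r_0$ be the last zero of $V$ before $s$. On $(r_0,s]$ put $e=v/V$ and $c=V'=\langle a,e\rangle\in[-1,1]$.

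*Construction.* Solve the Carathéodory equation
$$\lambda'=-\frac2V(\lambda c+\chi),\qquad\chi=1-\lambda^2(1-|c|),\qquad\lambda(s)=0,$$
backwards in $r$. For $\lambda\in[0,1]$ we have $\chi\ge0$ and $\lambda c+\chi\ge1-\lambda$. Hence $\lambda$ increases as $r$ decreases, as long as $\lambda<1$, and it does so at a rate bounded away from zero near $s$. Moreover,
$$(\lambda V^2)'=-2V\chi\le0 .$$
Since $V\to0$ as $r\downarrow r_0$, the solution reaches $\lambda=1$ at some $r_1>r_0$. Stop it there and set $\lambda=1$ on $[0,r_1]$.

Define $\phi$ by $\dot\phi=\sqrt{\lambda(\phi)}$ and $\phi(0)=0$. Then $\ddot\phi=\lambda'(\phi)/2$ is bounded, and $\phi$ reaches $s$ with $\dot\phi=0$ at the finite time
$$\tau=r_1+\int_{r_1}^s\lambda^{-1/2}\,dr .$$

*Admissibility.* On $[0,r_1]$ the input is unchanged. On $[r_1,s]$, (6) gives $\tilde a=\lambda(a-ce)-\chi e$. Since $\chi=(1-\lambda^2)\cdot1+\lambda^2|c|$, convexity gives $\chi^2\le1-\lambda^2+\lambda^2c^2$. Therefore
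$$|\tilde a|^2\le\lambda^2(1-c^2)+\chi^2\le1 .$$

*Duration.* Define
$$P=\sqrt{2(V^2+\lambda V^2)}-\sqrt{\lambda V^2},\qquad\rho=\sqrt{2/(1+\lambda)} .$$
From $(V^2)'=2Vc$ and $(\lambda V^2)'=-2V\chi$ we get $P'=\rho(c-\chi)+\chi\lambda^{-1/2}$. Using $\lambda^{-1/2}\ge\rho$ and $1-\chi\le\lambda^2(1-c)$,
$$\lambda^{-1/2}-P'=(1-\chi)(\lambda^{-1/2}-\rho)+\rho(1-c)\le(1-c)\big[\lambda^{3/2}+\rho(1-\lambda^2)\big].$$
The bracket is at most $\sqrt2$, because
$$\rho(1-\lambda^2)=\sqrt2(1-\lambda)\sqrt{1+\lambda}\le\sqrt2\Big(1-\frac{\lambda+\lambda^2}2\Big)\le\sqrt2\,(1-\lambda^{3/2}).$$
Hence $\lambda^{-1/2}\le P'+\sqrt2(1-V')$. Integrate over $[r_1,s]$, using $P(s)=\sqrt2\,V(s)$ and $P(r_1)=V(r_1)\le r_1$:
$$\tau\le r_1+\sqrt2(s-r_1)+(\sqrt2-1)V(r_1)\le\sqrt2\,s .\qquad∎$$

### B. Cubes: Case 2 of Theorem 4

Let $T=2$. For $i=1,\dots,N$, put $t_i=(N+1-i)/N$ and
$$v_i(r)=\max\{0,\min\{r,2t_i-r\}\},\qquad v_{N+i}(r)=v_i(2-r).$$
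This is a rest-to-rest motion with acceleration in $[-1,1]^{2N}$ and $v_1>0$ on $(0,2)$. Reversal permutes the velocity coordinates and changes their signs. We delete the arc $y((s,2-s))$ with $2/N<s<1$. By symmetry, it suffices to treat the piece $y([0,s])$.

For almost every $r\in(2/N,1)$, there is an index $i=i(r)$ with $t_i<r<t_i+1/N$. For this index,
$$a_i(r)=-1,\qquad v_i(r)=2t_i-r\ge r-2/N. \tag{9}$$

Consider any rest-to-rest motion from $y(0)$ to $y(s)$ within the piece, not necessarily monotone. Since $v_1>0$, it has the form $y\circ\phi$, where $\dot\phi$ is locally Lipschitz wherever $\phi>0$. Fix a time at which $\phi=r>2/N$ and $\dot\phi>0$. Let $r_1\le s$ be the value of $\phi$ at the next zero of $\dot\phi$.

On $[r,r_1)$, the quantity $m=1-\dot\phi^2$ is a locally Lipschitz function of $\phi$, with $m'=-2\ddot\phi$ and $m\to1$ at $r_1$. By (6) and (9), the constraint $\tilde a_i\ge-1$ reads $m'\le2m/v_i$. Grönwall's inequality gives
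$$m(r)\ge\exp\Big(-\int_r^{r_1}\frac{2\,d\xi}{v_{i(\xi)}(\xi)}\Big)\ge\Big(\frac{r-2/N}{1-2/N}\Big)^2 .$$
This bounds $\dot\phi$ from above whenever $\phi>2/N$. The duration is therefore at least
$$\int_{2/N}^s\Big(1-\Big(\frac{r-2/N}{1-2/N}\Big)^2\Big)^{-1/2}dr ,$$
which tends to $\frac\pi2(1-2/N)=cT/2$ as $s\to1$. ∎

### C. The squared exponential kernel

The kernel $k(y,y')=e^{-|y-y'|^2/2}$ violates Assumption 3(a), because its functions are analytic. For this kernel, $n^\star=\epsilon^{-2}\operatorname{polylog}(1/\epsilon)$ [15]. The next result shows that our lower bounds persist for explorers with a sample bound of that form.

**Proposition 1.** *Use this kernel and independent $\mathcal N(0,\varsigma^2)$ noise, and fix $B>0$. Suppose that (3) holds for some $T$-cut and some $\delta>0$. There is a $c_0>0$ with the following property for all small $\epsilon$. If an explorer with horizon $H$ takes at most $n$ measurements and achieves Objective 1 with probability at least $3/4$ for every admissible $q$, then*
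$$n\ge\epsilon^{-2}\exp\Big(c_0\frac{\ln(1/\epsilon)}{\ln\ln(1/\epsilon)}\Big).$$

*Proof.* We modify the functions in the proof of Theorem 2, again with $\Gamma\not\subseteq K^\delta$. Since $\mathcal H_k$ is dense in $C(\Omega)$, we may replace $\psi_1$ by an element of $\mathcal H_k$ within uniform distance $1/2$ of it. Take a finite $\delta/2$-net $\{y_j\}\subseteq M$, let $R=\operatorname{diam}\Omega+\delta$, and set
$$\psi_2(y)=3e^{\delta^2/8}\sum_je^{-|y-y_j|^2/2}\Big(\frac{R^2-|y-y_j|^2}{R^2-\delta^2/4}\Big)^N .$$
Then $\psi_2\ge0$ on $\Omega$, $\psi_2\ge3$ on $M$, and $\psi_2\le C_1e^{-c_1N}$ off $M^\delta$, with positive constants independent of $N$.

For multi-indices $\alpha$, the functions $y^\alpha e^{-|y|^2/2}/\sqrt{\alpha!}$ and their translates have norm one [17]. Expanding the polynomials gives $\|\psi_2\|_k\le C_2^N\sqrt{(2N)!}\le(2C_2N)^N$. Choose
$$N=\Big\lfloor\frac{\ln(1/\epsilon)}{2\ln\ln(1/\epsilon)}\Big\rfloor .$$
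For small $\epsilon$ we then have $\|\psi_2\|_k\le\epsilon^{-1/2}$. So $q_1=\epsilon\psi_1$ and $q_0=\epsilon(\psi_1+\psi_2)$ have norm at most $B$. They are still positive on $D$ and satisfy $\mathcal S^{q_1}\subseteq K^\delta$ and $\Gamma\subseteq\mathcal S^{q_0,\epsilon}$.

Abort the explorer just before its first measurement in $M^\delta$. Let $E$ be the event that it does not abort and returns a set $\hat S\subseteq K^\delta$. By (3), $E$ has probability at least $3/4$ under $q_1$. Under $q_0$, the event $E$ implies failure, so it has probability at most $1/4$.

By Pinsker's inequality, the Kullback–Leibler divergence between the laws of the two aborted runs is at least $1/2$. By the chain rule, it is at most $n\epsilon^2C_1^2e^{-2c_1N}/(2\varsigma^2)$. Comparing the two bounds proves the claim. ∎
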